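# Exact limits of entropy production estimation from finite-time fluctuating currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermodynamic uncertainty relation (TUR) bounds the entropy production rate $\sigma$ from below using the mean and the variance of a current. For overdamped Langevin dynamics, the best current recovers $\sigma$ as the observation time goes to zero. Here we determine the best estimate at every observation time, for steady states of finite Markov jump processes and of smooth nondegenerate Langevin dynamics on a torus. We obtain exact variational formulas and optimal currents for both time-independent and time-dependent coefficients, and show that the two optima differ by at most a factor of $4/3$. In the Langevin case, the long-time optimum is the inverse mean lifetime of an equilibrium process killed at the local entropy production rate. The time-dependent formula also covers stable linear Langevin equations with nondegenerate noise. For these, in any dimension and at any observation time, some current yields at least $\min\{\sigma,\sigma^{2/3}t_c^{-1/3}\}/256$, where $t_c$ is the largest integrated correlation time between linear observables. A three-dimensional example shows that the exponent $2/3$ is optimal. For nonlinear dynamics in two or more dimensions, no such guarantee exists.

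## I. INTRODUCTION

The entropy production rate measures how far a fluctuating system is from equilibrium, but it is rarely accessible directly. The TUR [1–3] offers an indirect route. In a steady state, any current $J[d]$ with coefficient $d$, integrated over a time $\tau$, satisfies

$$
\sigma\ \ge\ \tilde\sigma_\tau[d]:=\frac{2\,(\mathbb E J[d])^2}{\tau\,{\rm Var}\,J[d]} .\tag{1}
$$

One can therefore estimate $\sigma$ by maximizing the right-hand side over $d$ [4].

Otsubo, Ito, Dechant and Sagawa [5] proved that this maximum equals $\sigma$ for Langevin dynamics when $\tau\to0$, and they built learning estimators on this fact (see also Refs. [6,7]). They observed that their estimator for a jump process is insensitive to the sampling interval. They also stated that exact estimation is possible with long-time currents. Both points raise the question of what a perfectly optimized current can achieve at $\tau>0$.

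Several parts of the answer are known. The equality conditions of Refs. [8–10] imply that Eq. (1) is generally strict for $\tau>0$. Busiello and Pigolotti [10] characterized the best long-time current by an integral equation. Equality can be restored by supplementing currents with observables that are not currents [11–13], and Ref. [14] develops a general martingale framework for finite-time relations. The optimum is known for the class of all time-antisymmetric observables [15], and for counting observables at long times [16]. Upper bounds on the fluctuations of a given observable have also been derived [17]. To our knowledge, these works neither evaluate the maximum of Eq. (1) at general $\tau$ nor determine how small it can be in linear systems.

In this paper, we first compute that maximum exactly. It is the minimum of a quadratic form over one scalar function. The formula shows that no current can remove the bias of first order in $\tau$. It also shows that the long-time optimum for Langevin dynamics depends on the flow only through the local entropy production rate.

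We then prove a converse of the TUR for linear Langevin equations. At fixed correlation time, the best estimate grows at least as $\sigma^{2/3}$, and there are systems in which it grows no faster. We also solve the two-beads model of Refs. [4,5], where the recoverable fraction of $\sigma$ vanishes as $(T_c/T_h)^{1/4}$.

Section II derives the optimal currents, and Sec. III draws the consequences for estimation. Section IV treats linear models, and Sec. V concludes. Appendices A and B supply details of the proofs, and Appendix C extends the time-dependent formula to driven systems.

## II. OPTIMAL UNCERTAINTY RELATION AT FINITE TIME

In this section, we introduce a notation common to jump and Langevin dynamics and state the optimum of Eq. (1). We then prove it by constructing a random variable that is orthogonal to all currents.

### A. Setup

We consider a nonequilibrium steady state $p$ in one of three settings:

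(i) An irreducible jump process on a finite set, with rates $r(y,z)$ and fluxes $w_{yz}=p(y)r(y,z)$.

(ii) The Itô equation $\dot x=A(x)+\sqrt2\,G(x)\xi$ on an $M$-dimensional torus, with smooth coefficients and $B=GG^{\mathsf T}>0$.

(iii) The same equation on $\mathbb R^M$, with a stable linear drift and constant $B>0$.

All functions and coefficients are smooth in their continuous arguments. In (iii), they and their derivatives grow at most polynomially. We write $\langle f\rangle$ for the average over $p$ and $L$ for the generator. Its adjoint $L^\dagger$ in $L^2(p)$ generates the time-reversed process. For Langevin dynamics, $\nu=A-p^{-1}\nabla\cdot(Bp)$ is the mean local velocity and $F=B^{-1}\nu$ is the thermodynamic force.

The current is $J[d]=\int_0^\tau d_t(x(t))\circ dx(t)$ in (ii) and (iii). In (i), it is the sum of $d_t(y,z)=-d_t(z,y)$ over the jumps $y\to z$. We study

$$
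\sigma_\tau:=\sup_{d\ \text{independent of }t}\tilde\sigma_\tau[d],\qquad
\sigma_\tau^+:=\sup_{d}\tilde\sigma_\tau[d],\tag{2}
$$

omitting currents of zero variance. Since linear combinations of currents are currents, these suprema include the multidimensional TUR.

We use the following definitions, where sums run over pairs with $w_{yz}+w_{zy}>0$.

| | Jump process | Langevin dynamics |
|---|---|---|
| $a[d]$ | $\sum_z r(y,z)d(y,z)$ | $A\cdot d+\sum_{ij}B_{ij}\partial_jd_i$ |
| $(d,d')$ | $\sum_{y<z}(w_{yz}+w_{zy})\,d(y,z)d'(y,z)$ | $2\langle d^{\mathsf T}Bd'\rangle$ |
| $\nabla u$ | $u(z)-u(y)$ | gradient of $u$ |
| $c[u]$ | $\dfrac{w_{yz}-w_{zy}}{w_{yz}+w_{zy}}\,[u(y)+u(z)]$ | $uF$ |

Every current is the sum of a drift and a martingale $m_t[d]$ starting at zero:

$$
J[d]=\int_0^\tau a[d_t](x(t))\,dt+m_\tau[d],\qquad
\mathbb E\big[m_t[d]\,m_t[d']\big]=\int_0^t(d_s,d'_s)\,ds .\tag{3}
$$

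For gradients, $a[\nabla f]=Lf$ and

$$
J[\nabla f]=f_\tau(x(\tau))-f_0(x(0))-\int_0^\tau(\partial_tf_t)(x(t))\,dt.\tag{4}
$$

Let $e[u]:=c[u]-\nabla u$. For a jump process, this is $2[w_{yz}u(y)-w_{zy}u(z)]/(w_{yz}+w_{zy})$. Summation or integration by parts gives

$$
(e[u],d)=2\langle u\,a[d]\rangle .\tag{5}
$$

Hence the operator $Ku:=a[e[u]]$ is symmetric. The stationary flow is divergence-free, so $(c[u],\nabla u)=0$, and the quadratic form of $K$ is

$$
\mathcal E(u):=\langle uKu\rangle=\tfrac12(e[u],e[u])=\tfrac12(c[u],c[u])+\tfrac12(\nabla u,\nabla u).\tag{6}
$$

Time reversal changes the sign of $c[u]$ and leaves $K$ unchanged.

We set $q:=K1$ and $\sigma_0:=\langle q\rangle=\mathcal E(1)$. This is the short-time optimum of Ref. [5]. For Langevin dynamics,

$$
\mathcal E(u)=\langle\nabla u^{\mathsf T}B\nabla u\rangle+\langle qu^2\rangle,\qquad q=\nu^{\mathsf T}B^{-1}\nu ,\tag{7}
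$$

so $q$ is the local entropy production rate and $\sigma_0=\sigma$.

### B. The optimum

**Theorem 1.** (a) In settings (i)–(iii), for every $\tau>0$,

$$
\sigma_\tau^+=\min_{\langle u\rangle=1}\Big\{\mathcal E(u)+\frac2\tau{\rm Var}(u)\Big\}
=\frac1{\langle(K+2/\tau)^{-1}1\rangle}-\frac2\tau .\tag{8}
$$

If $u$ is the minimizer, an optimal coefficient is

$$
d_t^*=c[u]+(1-2t/\tau)\nabla u .\tag{9}
$$

(b) In settings (i) and (ii), define the following operators on functions of zero mean:

$$
\Phi:=(1-e^{\tau L})^{-1}+(\tau L)^{-1},\qquad \Lambda:=\Phi+\Phi^\dagger .
$$

Then $\Lambda\ge1$, and

$$
\sigma_\tau=\min_{\langle u\rangle=1}\Big\{\mathcal E(u)+\frac2\tau\big\langle(u-1)\,\Lambda^{-1}(u-1)\big\rangle\Big\}.\tag{10}
$$

If $u$ is the minimizer and $\psi=\Lambda^{-1}(u-1)$, an optimal coefficient is

$$
d^*=c[u]+\nabla(\Phi-\Phi^\dagger)\psi .\tag{11}
$$

Appendix A shows that the minimizers exist and are smooth. The proof combines the Hilbert-space view of precision [15] with a martingale argument, as in Refs. [8,13]. The new step is to show that a suitable auxiliary martingale is itself a current.

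For any $u$ with $\langle u\rangle=1$, define

$$
Z:=2u(x(0))-m_\tau[e[u]],\qquad \mathbb EZ=2 .
$$

Fix $t\le\tau$ and a function $g$, and put $g_s=e^{(t-s)L}g$. Then $g(x(t))=g_0(x(0))+m_t[\nabla g_\cdot]$. Equations (3) and (5) give

$$
\mathbb E[Z\,g(x(t))]=2\langle ug_0\rangle-2\int_0^t\langle u\,Lg_s\rangle\,ds=2\langle ug\rangle .\tag{12}
$$

Applying this to $g=a[d_t]$, we find for every $d$ that

$$
\mathbb E[Z\,J[d]]=\int_0^\tau\big\{2\langle u\,a[d_t]\rangle-(e[u],d_t)\big\}\,dt=0 .
$$

Equivalently,

$$
{\rm Cov}(-Z,J[d])=2\,\mathbb EJ[d].\tag{13}
$$

Suppose that a current $J^*$ in either class of Eq. (2) satisfies ${\rm Cov}(J^*,J[d])=2\mathbb EJ[d]$ for all $d$ in that class. Then ${\rm Var}J^*=2\mathbb EJ^*$, and the Cauchy–Schwarz inequality gives

$$
\tilde\sigma_\tau[d]\le \mathbb EJ^*/\tau,\quad\text{with equality for }J[d]=J^*.\tag{14}
$$

It therefore suffices to construct such a current. We use the following consequence of Eqs. (3) and (4):

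$$
J[c[u]]=-Z+u(x(0))+u(x(\tau))+\int_0^\tau (Ku)(x(t))\,dt .\tag{15}
$$

### C. Time-dependent coefficients

The minimizer in Eq. (8) obeys

$$
Ku+\frac2\tau(u-1)=\lambda\tag{16}
$$

for a constant $\lambda$. Multiplying by $u$ and averaging shows that $\lambda$ is the minimum value. By Eq. (4),

$$
R:=J[(1-2t/\tau)\nabla u]=-u(x(0))-u(x(\tau))+\frac2\tau\int_0^\tau u(x(t))\,dt .\tag{17}
$$

Adding Eqs. (15) and (17) gives $J[d^*]=-Z+2+\tau\lambda$. Equations (13) and (14) then yield $\sigma_\tau^+=\lambda$.

Equation (16) also reads $u=(\lambda+2/\tau)(K+2/\tau)^{-1}1$. Taking the average gives the second expression in Eq. (8), which completes the proof of (a).

### D. Time-independent coefficients

We first show that $\Lambda\ge1$. For $\langle\psi\rangle=0$, let $C(t)=\langle\psi\,e^{|t|L}\psi\rangle$. Expanding $\Phi$ gives

$$
\langle\psi\Lambda\psi\rangle-\langle\psi^2\rangle=\sum_{n\in\mathbb Z}C(n\tau)-\frac1\tau\int_{-\infty}^{\infty}C(t)\,dt .
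$$

The two terms on the right are the limits, as $n\to\infty$, of

$$
\frac1n{\rm Var}\sum_{k=0}^{n-1}\psi(x(k\tau))
\quad\text{and}\quad
\frac1n{\rm Var}\Big[\frac1\tau\int_0^{n\tau}\psi(x(t))\,dt\Big].
$$

The second random variable is an average of time shifts of the first, so its variance is no larger. Thus $\Lambda\ge1$.

Now let $u$ minimize Eq. (10), and put $\psi=\Lambda^{-1}(u-1)$. Then $Ku+2\psi/\tau=\lambda$, where $\lambda$ is again the minimum value. Set $\alpha=\Phi^\dagger\psi$ and $\beta=\Phi\psi$, so that $u-1=\alpha+\beta$. Equations (4), (11) and (15) give

$$
J[d^*]=-Z+2+\tau\lambda+2Y,\qquad
Y:=\alpha(x(0))+\beta(x(\tau))-\frac1\tau\int_0^\tau\psi(x(t))\,dt .\tag{18}
$$

We claim that $Y$ is uncorrelated with every current whose coefficient $d$ is independent of time. Write $a=a[d]$, and let $-\hat a$ be the corresponding drift in the reversed process. The Markov property, applied forward and backward from $t$, gives

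$$
\mathbb E[J[d]\mid x(t)]=\Big(\int_0^{\tau-t}e^{sL}a\,ds+\int_0^te^{sL^\dagger}\hat a\,ds\Big)(x(t)).
$$

Consequently,

$$
\mathbb E[YJ[d]]=\langle a\,D^\dagger\psi\rangle+\langle\hat a\,D\psi\rangle,\qquad
D:=\int_0^\tau e^{sL}\Phi\,ds-\int_0^\tau\Big(1-\frac s\tau\Big)e^{sL}ds .
$$

On functions of zero mean, both integrals in $D$ equal $-L^{-1}+\tau^{-1}L^{-2}(e^{\tau L}-1)$. Hence $D=0$. Since $\mathbb EY=0$, the claim follows. Equations (13), (14) and (18) now give $\sigma_\tau=\lambda$, which proves (b). ∎

## III. LIMITS OF THE ESTIMATION

In this section, we compare the two optima and describe their dependence on $\tau$. We then specialize to Langevin dynamics.

### A. Dependence on the observation time

Define $\sigma_\infty:=\min_{\langle u\rangle=1}\mathcal E(u)=1/\langle K^{-1}1\rangle$.

**Theorem 2.** In settings (i)–(iii), $\sigma_\tau^+$ is nonincreasing in $\tau$, and

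$$
\max\{\sigma_\infty,\tfrac34\sigma_\tau^+\}\le\sigma_\tau\le\sigma_\tau^+\le\sigma_0 .\tag{19}
$$

Both optima tend to $\sigma_\infty$ as $\tau\to\infty$. Moreover,

$$
\sigma_0-\frac\tau2{\rm Var}(q)\le\sigma_\tau\le\sigma_\tau^+\le\sigma_0-\frac\tau2{\rm Var}(q)+\frac{\tau^2}4\mathcal E(q-\sigma_0).\tag{20}
$$

Monotonicity, the bound $\sigma_\tau^+\le\sigma_0$ and the limit of $\sigma_\tau^+$ follow directly from Eq. (8).

For $u=\sigma_\infty K^{-1}1$, the current $J[e[u]]$ equals $\sigma_\infty\tau$ plus a martingale of variance $2\sigma_\infty\tau$. This single current yields the estimate $\sigma_\infty$ at every $\tau$. Thus $\sigma_\tau\ge\sigma_\infty$, and $\sigma_\tau$ has the stated limit.

To obtain the factor $3/4$, let $u$ minimize Eq. (8), and drop the time-dependent part of Eq. (9). The remaining current is $J[c[u]]=J[d^*]-R$. Since $R$ is a current of zero mean, Eq. (13) shows that it is uncorrelated with $J[d^*]$. Therefore

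$$
\mathbb EJ[c[u]]=\tau\sigma_\tau^+,\qquad {\rm Var}J[c[u]]=2\tau\sigma_\tau^++{\rm Var}R .\tag{21}
$$

We bound ${\rm Var}R$ by a forward–backward martingale decomposition in the manner of Lyons and Zheng [18]. Put $h(t)=1-2t/\tau$. Applying Eq. (3) to $h\,e[u]$ in the process and in its time reversal gives

$$
J\big[h\,(c[u]\mp\nabla u)\big]=\int_0^\tau h(t)\,(Ku)(x(t))\,dt+m^{\mp}.
$$

Each of $m^\mp$ has variance $2\mathcal E(u)\int_0^\tau h^2dt=\tfrac23\tau\mathcal E(u)$. Subtraction gives $2R=m^+-m^-$, so

$$
{\rm Var}R\le\tfrac23\tau\mathcal E(u)\le\tfrac23\tau\sigma_\tau^+ .
$$

Equation (21) now yields $\tilde\sigma_\tau[c[u]]\ge\frac34\sigma_\tau^+$.

The upper bound in Eq. (20) follows by inserting $u=1-\frac\tau2(q-\sigma_0)$ into Eq. (8). For the lower bound, Eqs. (12) and (15) with $u=1$ give

$$
{\rm Var}J[c[1]]=2\tau\sigma_0+{\rm Var}\int_0^\tau q(x(t))\,dt\le2\tau\sigma_0+\tau^2{\rm Var}(q).
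$$

In the Langevin case, this equality is that of Ref. [8]. Since $\mathbb EJ[c[1]]=\tau\sigma_0$, the lower bound follows. ∎

The optimal estimate thus falls below $\sigma_0$ by $\tau{\rm Var}(q)/2$ to first order, and no current does better. When all jumps between samples are reconstructed correctly, the jump estimator of Ref. [5] estimates $\tilde\sigma_\tau[d]$ with $\tau$ equal to the sampling interval. Its loss is then controlled by the variance of $q$, even if many jumps occur between samples.

Equation (20) and monotonicity also show that the loss at any $\tau\in(0,\infty]$ vanishes if and only if $q$ is constant. The statement about long-time currents in Ref. [5] therefore holds only in that case, in agreement with Refs. [8–10].

As a check, suppose that every edge of a jump process is unidirectional, and let $r$ denote the escape rate. Then $\mathcal E(u)=2\langle ru^2\rangle$ and $\sigma_\infty=2/\langle1/r\rangle$, which reproduces the clock uncertainty relation [16].

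### B. Langevin dynamics

By Eq. (7), $-K$ generates the equilibrium dynamics with drift $A-\nu$, killed at rate $q(x)$. Let $T$ be its lifetime when it starts from $p$. The Feynman–Kac formula turns Eq. (8) into

$$
\frac1{\sigma_\tau^++2/\tau}=\int_0^\infty e^{-2t/\tau}\,\mathbb P(T>t)\,dt,\qquad
\sigma_\infty=\frac1{\mathbb ET}.\tag{22}
$$

These quantities depend only on $p$, $B$ and $q$, and not otherwise on the direction of the flow.

The Cauchy–Schwarz inequality $\langle u\rangle^2\le\langle qu^2\rangle\langle1/q\rangle$ gives

$$
\frac1{\langle1/q\rangle}\le\sigma_\infty\le\sigma_\tau\le\sigma_\tau^+\le\langle q\rangle=\sigma .\tag{23}
$$

The best estimate therefore lies between the harmonic and arithmetic means of the local entropy production rate.

The lower end is reached under strong driving. Adding $(\zeta-1)\nu$ to the drift preserves $p$ and replaces $q$ by $\zeta^2q$. Insert $u\propto1/(q+\epsilon)$ into Eq. (8), let $\zeta\to\infty$, and then let $\epsilon\to0$. Together with Eq. (23), this proves that for every fixed $\tau\in(0,\infty]$,

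$$
\lim_{\zeta\to\infty}\frac{\sigma_\tau}{\sigma}=\lim_{\zeta\to\infty}\frac{\sigma_\tau^+}{\sigma}=\frac1{\langle q\rangle\langle1/q\rangle}.\tag{24}
$$

Near a stagnation point $x_0$ of the flow, $q=O(|x-x_0|^2)$. In two dimensions, one such point makes the limit zero. On a torus of dimension $M\ge3$, the limit is positive if all stagnation points are nondegenerate.

Fast relaxation does not prevent an almost complete loss. Take $B=1$ on a torus of side $2\pi$ with $M\ge2$, and let $A$ be divergence-free and supported in a ball of radius $\delta$. Then $p$ is uniform, and all correlations decay at least as fast as $e^{-t}$. The amplitude of $A$ can be chosen to give any value of $\sigma$.

Let $u$ vanish on the ball, equal one beyond radius $\sqrt\delta$, and be linear in the logarithm of the radius in between. After normalizing and smoothing $u$, Eq. (8) gives

$$
\sigma_\tau^+=O\big(1/\ln(1/\delta)\big)\tag{25}
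$$

at fixed $\tau$, uniformly in $\sigma$. Thus $\sigma$ and an upper bound on the correlation time imply no positive lower bound on the estimate for nonlinear dynamics.

## IV. LINEAR LANGEVIN MODELS

We now show that linear dynamics does admit such a lower bound, and we determine its exponent. We then solve the two-beads model.

### A. A converse of the uncertainty relation

In setting (iii), choose coordinates in which $p$ is the standard Gaussian distribution. The drift is then $Ax$ with $A=\Omega-B$, where $\Omega$ is antisymmetric. It follows that

$$
\nu=\Omega x,\qquad q=x^{\mathsf T}Qx,\qquad Q=\Omega^{\mathsf T}B^{-1}\Omega .
$$

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $Q$, so that $\sigma=\sum_i\kappa_i$. Define $t_c:=\|A^{-1}\|$. This is the maximum of $\int_0^\infty\mathbb E[f(x(t))g(x(0))]\,dt$ over linear observables $f$ and $g$ of unit variance.

**Theorem 3.** In setting (iii), in every dimension and for every $\tau>0$,

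$$
\sigma_\tau\ge\sigma_\infty\ge\sigma-2\kappa_1,\tag{26}
$$

$$
\sigma_\tau\ge\sigma_\infty\ge\frac1{256}\min\big\{\sigma,\ \sigma^{2/3}t_c^{-1/3}\big\}.\tag{27}
$$

There are three-dimensional systems for which $\sigma\to\infty$, $t_c$ tends to a positive constant, and $\sigma_\tau^+=O(\sigma^{2/3})$ at every fixed $\tau>0$.

To prove Eq. (26), we use the Gaussian integral

$$
\Big\langle\frac1{q+E}\Big\rangle=\int_0^\infty e^{-Et}\prod_i(1+2\kappa_it)^{-1/2}\,dt,\qquad E\ge0.\tag{28}
$$

By concavity of the logarithm, the product is at most $(1+2\kappa_1t)^{-\sigma/(2\kappa_1)}$. Hence $\langle1/q\rangle\le1/(\sigma-2\kappa_1)$ whenever $\sigma>2\kappa_1$, and Eq. (23) gives Eq. (26). In particular, the TUR is nearly exact at all times when the dissipation is spread over many modes.

The harder case is that of one dominant mode. Antisymmetry of $\Omega$ then forces either appreciable diffusion along that mode or a second dissipative mode. Appendix B makes this alternative quantitative and proves Eq. (27). The next subsection gives the example.

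### B. Three-dimensional model

Take $B={\rm diag}(\epsilon^3,\epsilon,1)$ and $\Omega x=(x_2,\ x_3-x_1,\ -x_2)^{\mathsf T}$. Then

$$
q=(\epsilon^{-3}+1)x_2^2+\epsilon^{-1}(x_3-x_1)^2,\qquad \sigma=\epsilon^{-3}+2\epsilon^{-1}+1 .
$$

As $\epsilon\to0$, the matrix $A$ converges to a matrix of determinant $-1$. Thus $t_c$ has a finite positive limit.

The function $u=\exp[-x_2^2/(2\epsilon^2)]$ satisfies

$$
\langle u\rangle\sim\epsilon,\quad\langle u^2\rangle=O(\epsilon),\quad\langle x_2^2u^2\rangle=O(\epsilon^3),\quad\langle(\partial_2u)^2\rangle=O(\epsilon^{-1}).
$$

Hence $\mathcal E(u)=O(1)$. Inserting $u/\langle u\rangle$ into Eq. (8) gives $\sigma_\tau^+=O(\epsilon^{-2})=O(\sigma^{2/3})$, as claimed. ∎

### C. Two-beads model

With unit stiffness and friction, the model of Refs. [4,5] has drift $(-2x_1+x_2,\ x_1-2x_2)^{\mathsf T}$ and diffusion matrix ${\rm diag}(T_h,T_c)$. Its entropy production rate is

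$$
\sigma=\theta^2-1,\qquad\theta:=\frac{T_h+T_c}{2\sqrt{T_hT_c}} .
$$

Pass to the coordinates of Sec. IV A, rotated so that $B={\rm diag}(b_+,b_-)$, and put $\omega=\Omega_{12}$. The trace and determinant of $A$, together with the value of $\sigma$, give

$$
b_++b_-=4,\qquad b_+b_-+\omega^2=3,\qquad \sigma=\frac{4\omega^2}{b_+b_-}.
$$

Therefore $b_\pm=2\pm2\theta/\sqrt{\theta^2+3}$. The operator $K$ separates into the two oscillators $b_\pm[-\partial_x^2+x\partial_x+(\theta^2-1)x^2/4]$. Their survival probabilities are computed in Appendix A, and Eq. (22) becomes

$$
\frac1{\sigma_\tau^++2/\tau}=\int_0^\infty e^{(2-2/\tau)t}\prod_\pm\Big[\cosh(b_\pm\theta t)+\frac{1+\theta^2}{2\theta}\sinh(b_\pm\theta t)\Big]^{-1/2}dt .\tag{29}
$$

At the ratios $T_c/T_h=0.5$ and $0.1$ used in Ref. [5], this gives $\sigma_\infty/\sigma\approx0.97$ and $0.77$, respectively.

As $\theta\to\infty$, we have $b_+\to4$ and $b_-\sim3/\theta^2$. Substitute $s=b_+\theta t$ in Eq. (29). The integrand multiplied by $\sqrt{\theta/2}$ converges to $(\sinh s)^{-1/2}$, and for large $\theta$ it is bounded by $e^{s/4}(\sinh s)^{-1/2}$. Since $\int_0^\infty(\sinh s)^{-1/2}ds=\Gamma(1/4)^2/(2\sqrt\pi)$, dominated convergence and Eq. (19) give

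$$
\frac{\sigma_\tau}{\sigma}\sim\frac{\sigma_\tau^+}{\sigma}\sim\frac{8\sqrt\pi}{\Gamma(1/4)^2}\Big(\frac{T_c}{T_h}\Big)^{1/4}\qquad(T_c/T_h\to0)\tag{30}
$$

for every fixed $\tau\in(0,\infty]$. By contrast, the short-time estimate is exact at every temperature ratio.

## V. CONCLUSIONS

We have found the optimal TUR estimate at finite observation time for finite jump processes and for Langevin dynamics on a torus, in Eqs. (8) and (10). The short-time result of Ref. [5] is the limit in which the variance term forces $u=1$. At longer times, $u$ can concentrate where little entropy is produced, and the estimate decreases.

For linear Langevin equations, Eq. (8) yields a lower bound of order $\sigma^{2/3}t_c^{-1/3}$ far from equilibrium, with an optimal exponent. Equation (25) rules out a corresponding bound for general nonlinear dynamics.

These results concern exact means and variances of time-integrated currents. They do not include finite-sample errors or the error of replacing a Stratonovich integral by the midpoint rule. We have not determined the best constants in Eqs. (19) and (27).

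## APPENDIX A: DETAILS OF THE MINIMIZERS

In all three settings, $K$ has discrete spectrum. By Eq. (6), $\mathcal E(u)=0$ forces $u$ to be constant, and then $u=0$ because $\sigma_0>0$. The lowest eigenvalue $E_0$ of $K$ is therefore positive.

In (i) and (ii), the Poincaré inequality implies that $e^{tL}$ decays exponentially on functions of zero mean. Thus $\Phi$ is bounded. The functionals to be minimized are strictly convex and coercive, so each has a unique minimizer. In (ii), this minimizer lies in the Sobolev space $H^1$.

For Eq. (8) and for $\sigma_\infty$, smoothness follows from elliptic regularity. For Eq. (10), the operator $\Lambda-2$ maps $H^k$ into $H^{k+2}$. If $\psi\in H^k$, the equation $Ku=\lambda-2\psi/\tau$ gives $u\in H^{k+2}$. Then $2\psi=u-1-(\Lambda-2)\psi$ also lies in $H^{k+2}$. By induction, $u$ and $\psi$ are smooth.

In (iii), using the coordinates of Sec. IV A, direct substitution gives $e^{-tK}1=\exp(-\gamma_t-x^{\mathsf T}N_tx/2)$, where

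$$
\dot N=2Q-2NBN-BN-NB,\qquad\dot\gamma={\rm tr}(BN),\qquad N_0=0,\quad\gamma_0=0 .
$$

Since $e^{-tK}1\le1$, we have $N_t\ge0$. The differential equation gives $N_t\le2\int_0^\infty e^{-sB}Qe^{-sB}ds$. Moreover,

$$
e^{-\gamma_t}\det(1+N_t)^{-1/2}=\langle e^{-tK}1\rangle\le e^{-E_0t}.
$$

It follows that $(K+2/\tau)^{-1}1=\int_0^\infty e^{-2t/\tau}e^{-tK}1\,dt$ is bounded together with all its derivatives, including at $\tau=\infty$. After normalization it solves Eq. (16), so it is the minimizer by convexity. The operator $e^{tL}$ preserves polynomial growth, and all integrations by parts and martingale identities used above are therefore justified.

For a single oscillator with $B=b$ and $Q=b(\theta^2-1)/4$, the function $W=e^{2\gamma}$ satisfies

$$
\ddot W+2b\dot W=b^2(\theta^2-1)W,\qquad W(0)=1,\quad\dot W(0)=0 .
$$

Consequently,

$$
\langle e^{-tK}1\rangle^{-2}=W+\frac{\dot W}{2b}=e^{-bt}\Big[\cosh(b\theta t)+\frac{1+\theta^2}{2\theta}\sinh(b\theta t)\Big],
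$$

which gives Eq. (29).

## APPENDIX B: DETAILS OF THE LOWER BOUND

Here we prove Eq. (27). Choose the unit of time so that $t_c=1$, and set

$$
\ell=\max\{1,\kappa_2,\kappa_1^{1/3}\},\qquad\mu=\max\{1,\sqrt{\kappa_1/\ell}\}.
$$

Let $v$ be a unit eigenvector of $Q$ for $\kappa_1$. Define

$$
y=\mu(\mu+B)^{-1}v,\qquad z=By=\mu(v-y),\qquad b=v\cdot z>0 .
$$

Since $b=y^{\mathsf T}By+|z|^2/\mu$, we have

$$
y^{\mathsf T}By\le b,\qquad|z|^2\le\mu b,\qquad|v-y|^2\le b/\mu .\tag{B1}
$$

**1. Diffusion along the dominant mode.** The identity $A^{-1}BA^{-\mathsf T}=-(A^{-1}+A^{-\mathsf T})/2$ gives $\|A^{-1}B^{1/2}\|\le1$. From $y=A^{-1}(\Omega y-By)$, we obtain $|y|\le|\Omega y|+\sqrt b$.

Put $\eta=\Omega^{\mathsf T}y$. Antisymmetry gives $|\eta|=|\Omega y|$ and $\eta\cdot v=\eta\cdot(v-y)$. By the Cauchy–Schwarz inequality and Eq. (B1),

$$
|\eta|^4=(y^{\mathsf T}\Omega\eta)^2\le b\,\eta^{\mathsf T}Q\eta\le b\,(\kappa_1b/\mu+\kappa_2)\,|\eta|^2 .
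$$

Using $\mu\ge1$ and $\kappa_1/\mu\le\sqrt{\kappa_1\ell}\le\ell^2$, we find

$$
1\le|v-y|+|y|\le\sqrt{b/\mu}+\sqrt b+\sqrt{b\kappa_2}+b\sqrt{\kappa_1/\mu}\le3\sqrt{b\ell}+b\ell .
$$

Therefore

$$
b\ge\frac1{16\ell}.\tag{B2}
$$

**2. The lowest eigenvalue.** Let $\|\cdot\|$ denote the norm of $L^2(p)$. Take $\|u\|=1$ and write $E=\mathcal E(u)$. Equations (7) and (B1) give

$$
\|(v\cdot x)u\|\le\sqrt{E/\kappa_1},\qquad\|z\cdot\nabla u\|\le\sqrt{bE}.
$$

We use Gaussian integration by parts, $\langle z\cdot\nabla f\rangle=\langle(z\cdot x)f\rangle$. For $f=(z\cdot x)u^2$, it gives

$$
\|(z\cdot x)u\|^2\le|z|^2+2\|(z\cdot x)u\|\,\|z\cdot\nabla u\|,
$$

and hence $\|(z\cdot x)u\|\le|z|+2\|z\cdot\nabla u\|$. For $f=(v\cdot x)u^2$, it gives

$$
b=\big\langle(v\cdot x)u\,[(z\cdot x)u-2z\cdot\nabla u]\big\rangle\le\sqrt{E/\kappa_1}\,\big(\sqrt{\mu b}+4\sqrt{bE}\big).
$$

Combining this with Eq. (B2) yields

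$$
\tfrac14\sqrt{\kappa_1/\ell}\le\sqrt{\mu E}+4E .
$$

If $\kappa_1<1$, then $\ell=\mu=1$. If $\kappa_1\ge1$, then $\mu=\sqrt{\kappa_1/\ell}$. The last inequality thus implies

$$
E_0\ge\kappa_1/64\quad(\kappa_1<1),\qquad E_0\ge\mu/64\quad(\kappa_1\ge1).\tag{B3}
$$

**3. The estimate.** If $\kappa_1\le\sigma/4$, Eq. (26) gives $\sigma_\infty\ge\sigma/2$. We may therefore assume $\kappa_1>\sigma/4$.

If $\kappa_1<1$, then $\sigma_\infty\ge E_0\ge\sigma/256$, because $\langle u^2\rangle\ge\langle u\rangle^2$.

If $\kappa_1\ge1$, we use $2\mathcal E(u)\ge\langle(q+E_0)u^2\rangle$. The Cauchy–Schwarz inequality gives $\sigma_\infty\ge1/(2I)$, where $I=\langle1/(q+E_0)\rangle$. We bound $I$ by Eqs. (28) and (B3).

When $\ell=\kappa_1^{1/3}$, we keep only the first factor of the product:

$$
I\le\sqrt{\frac{\pi}{2\kappa_1E_0}}\le8\sqrt{\pi/2}\;\kappa_1^{-2/3}.
$$

When $\ell=\kappa_2$, we also use $(1+2\kappa_2t)^{-1/2}\le(2\kappa_2t)^{-1/6}$:

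$$
I\le\frac{\Gamma(1/3)}{(2\kappa_1)^{1/2}(2\kappa_2)^{1/6}E_0^{1/3}}\le2^{4/3}\,\Gamma(1/3)\,\kappa_1^{-2/3}.
$$

In both cases $I\le11\kappa_1^{-2/3}$. Hence $\sigma_\infty\ge(\sigma/4)^{2/3}/22\ge\sigma^{2/3}/56$. Restoring $t_c$ proves Eq. (27). ∎

## APPENDIX C: EXTENSION TO DRIVEN SYSTEMS

Consider setting (i) or (ii) with smooth time-dependent driving and a smooth positive distribution $p_t$. In (i), assume that the set of allowed transitions is fixed.

For a time-independent signed density $\rho$ of total mass one, let $u_t=\rho/p_t$. Define $e_t=e[u_t]$ using the quantities at time $t$. Equation (5) becomes $(e_t,d)_t=2\int\rho\,a_t[d]$, where the integral is a sum in (i). We claim that

$$
\max_d\frac{2(\mathbb EJ[d])^2}{{\rm Var}J[d]}=\min_{\int\rho=1}\Big\{2\int\frac{(\rho-p_0)^2}{p_0}+\frac12\int_0^\tau(e_t,e_t)_t\,dt\Big\},\tag{C1}
$$

where $d$ may depend on time. Time-independent comparison densities were used to derive long-time upper bounds for periodic driving in Refs. [19,20]. Equation (C1) shows that, with the initial term included, optimizing such a density gives the exact finite-time answer.

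To prove the claim, put $Z=2u_0(x(0))-m_\tau[e]$. The expression in braces equals ${\rm Var}(Z)/2$. The derivation of Eq. (12), with $g_s$ solving the time-dependent backward equation, gives $\mathbb E[Zg(x(t))]=2\int\rho g$. Thus Eq. (13) still holds, and the left side of Eq. (C1) is at most the right side.

The functional is strictly convex and coercive. Its minimizer satisfies

$$
2u_0+\int_0^\tau a_t[e_t]\,dt=\text{const}.
$$

In (ii), this is a uniformly elliptic equation for $\rho$, so the minimizer is smooth. Set $f_t=\int_t^\tau a_s[e_s]\,ds$. Equations (3) and (4) give

$$
J[e-\nabla f]=m_\tau[e]+f_0(x(0))=-Z+\text{const}.
$$

This current attains equality in Eq. (C1). ∎
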